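\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{statement}{Statement G}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{note}{Note}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\WMin}{WMin}
\DeclareMathOperator{\intr}{int}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for the Trust-Region Method\\ for Set-Valued Maps Given by Finitely Many Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Ghosh, Tammer and Zhao state that their trust-region method for set optimization has a critical limit point whenever all limit points are regular and infinitely many iterations succeed. We show that this holds vacuously for a positive stopping tolerance and is false for tolerance zero. We then give a short proof of a corrected statement, with two added hypotheses, neither of which can be omitted. The proof consists of a telescoping sum and a passage to the limit in the subproblem. A similar argument shows that, for a modified method, every limit point is critical, without the added hypotheses and without regularity.
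\end{abstract}

\section{Introduction}

Let $f^1,\dots,f^p:\R^n\to\R^m$ be twice continuously differentiable. This article concerns the problem
\begin{equation}\label{sop}
\underset{x\in\R^n}{\text{minimize}}\quad F(x):=\{f^1(x),\dots,f^p(x)\},
\end{equation}
in which sets are compared by the lower set-less relation of a cone $K$. Ghosh, Ghosh, Tammer and Zhao \cite{GGTZ} designed a trust-region method for \eqref{sop}, recalled below as Algorithm~\ref{alg1}. Their main result, \cite[Theorem 9]{GGTZ}, is the following assertion.

\begin{statement}
Suppose that the initial level set is bounded, and that the $f^i$ are bounded below and have bounded first and second derivatives. If infinitely many iterations are successful and all limit points of the iterates are regular, then some limit point is $K$-critical.
\end{statement}

\subsection{Related work}

Bouza, Quintana and Tammer \cite{BQT} introduced partition sets and regular points for \eqref{sop} and analyzed a steepest descent method. They distinguish stationary from strongly stationary points; the latter are the $K$-critical points of \cite{GGTZ}. The method of \cite{GGTZ} combines that framework with the multi-objective subproblem of Carrizo et al.\ \cite{CLM}. Nonmonotone versions appear in \cite{GGPL}, and conjugate gradient and proximal gradient methods were recently studied in \cite{RGP,RGAV}. We know of no independent proof of Statement~G and of no earlier counterexample.

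\subsection{Motivation}

The argument in \cite{GGTZ} passes through a Cauchy-type decrease estimate with several cases, a lemma on normalized directional derivatives, and an equicontinuity argument for a value function $\theta$. It relies on two properties that can fail. The first is a positive lower bound $\Omega_{\min}$ for the radii, which is used without proof in \cite[Lemma 5]{GGTZ}. The second is the continuity of $\theta$ at regular points, asserted in \cite[Theorem 4(a)]{GGTZ}. A simpler proof must therefore also settle in what form Statement~G is true.

\subsection{Contributions}

The answer depends on the stopping tolerance $\varepsilon$.
\begin{itemize}
\item For $\varepsilon>0$, we prove Statement~G as it stands, but only because its hypothesis is never met (Corollary~\ref{cor:eps}).
\item For $\varepsilon=0$, which is the meaningful case, Statement~G is false for two independent reasons (Examples~\ref{ex1} and~\ref{ex2}). It therefore cannot be proved without a change.
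\item For the unchanged method, Theorem~\ref{thm1} proves Statement~G once the two properties above are assumed, the first in a weaker form. Without the second, we still obtain a stationary limit point. The first is unnecessary if one sign in the reduction ratio is moved.
\item For a modified method, Theorem~\ref{thm2} gives the $K$-criticality of every limit point, assuming only a bounded level set.
\end{itemize}
The simplification is to work with the optimal value of the subproblem and never with the direction of its solution. No Cauchy point and no result of \cite{GGTZ} is needed, and of its four boundedness assumptions we keep only the first.

Several ingredients are borrowed. The merit function and the device of fixing the partition set along a subsequence follow \cite{BQT}. The case distinction on the radii is classical \cite[Section 5.1]{Fletcher}. Example~\ref{ex1} adapts a phenomenon known from difference-of-convex programming, where Pang et al.\ \cite{PRA} overcome it by including inactive pieces in the subproblem. Our modified method does likewise. It also uses a known scalarization of sets \cite{Ha,KL} and a reset of the radius, a standard device discussed in \cite{Manns}.

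\subsection{Organization}

Section~\ref{sec2} fixes the terminology, and Section~\ref{sec3} recalls the method. The convergence proofs are in Section~\ref{sec4} and the counterexamples in Section~\ref{sec5}. Section~\ref{sec6} lists two remaining questions.

\section{Preliminaries and Terminologies}\label{sec2}

Let $[p]:=\{1,\dots,p\}$, and let $K\subseteq\R^m$ be a closed, convex, pointed cone with nonempty interior. We write $y\preceq z$ if $z-y\in K$, and $Y\preceq^l Z$ if $Z\subseteq Y+K$. Both relations are transitive. For a set $Y$, let $\Min Y$ be its set of $\preceq$-minimal elements, and let $\WMin Y:=\{y\in Y:(y-\intr K)\cap Y=\emptyset\}$.

\begin{lemma}[\cite{HU,Zaffaroni}]\label{lem:delta}
For any norm on $\R^m$, the oriented distance
\[
\Delta(y):=\operatorname{dist}(y,-K)-\operatorname{dist}(y,\R^m\setminus(-K))
\]
is subadditive, positively homogeneous and $1$-Lipschitz. Moreover, $\Delta(y)\le0$ if and only if $y\in-K$, and $\Delta(y)<0$ if and only if $y\in-\intr K$.
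\end{lemma}

This is the only result that we quote, and we use it without further mention.

\begin{definition}[\cite{BQT}]
Put $\omega(x):=|\Min F(x)|$. The \emph{partition set} $P_x$ consists of all $a\subseteq[p]$ that $i\mapsto f^i(x)$ maps bijectively onto $\Min F(x)$. A point $x$ is \emph{regular} if $\Min F(x)=\WMin F(x)$ and $\omega$ is constant near $x$.
\end{definition}

In \cite{BQT,GGTZ} the elements of $P_x$ are written as tuples, but their order plays no role. We shall use the description
\begin{equation}\label{cover}
a\in P_x\iff |a|=\omega(x)\ \text{ and }\ F(x)\subseteq\{f^i(x):i\in a\}+K.
\end{equation}
Indeed, every element of a finite set lies above a minimal one, so the inclusion in \eqref{cover} says exactly that $\{f^i(x):i\in a\}$ contains $\Min F(x)$.

For a nonempty $a\subseteq[p]$ and $s\in\R^n$, put
\[
L_x(a,s):=\max_{i\in a}\Delta\big(\nabla f^i(x)^\top s\big).
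\]
This is continuous in $(x,s)$ and positively homogeneous in $s$. It is negative precisely when $\nabla f^i(x)^\top s\in-\intr K$ for all $i\in a$.

\begin{definition}[\cite{BQT,GGTZ}]
A point $x$ is \emph{stationary} if $L_x(a,\cdot)\ge0$ for some $a\in P_x$. It is \emph{$K$-critical} if $L_x(a,\cdot)\ge0$ for every $a\in P_x$.
\end{definition}

\section{Trust-region method for set optimization}\label{sec3}

\subsection{Choice of $a^k$ and $s_k$}

Define the quadratic models and the objective of the subproblem by
\[
q^i_x(s):=\nabla f^i(x)^\top s+\tfrac12 s^\top\nabla^2f^i(x)s,\qquad
\Theta_x(a,s):=\max\Big\{L_x(a,s),\ \max_{i\in a}\Delta\big(q^i_x(s)\big)\Big\},
\]
where the quadratic term is formed componentwise. At an iterate $x_k$ with radius $\Omega_k$, the method computes a pair $(a^k,s_k)$ that attains
\begin{equation}\label{sub}
t_k:=\min\{\Theta_{x_k}(a,s):a\in P_{x_k},\ \|s\|\le\Omega_k\}.
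\end{equation}
The value function of \cite{GGTZ} uses a fixed radius $\Omega_{\max}>0$:
\[
\theta(x):=\min\{\Theta_x(a,s):a\in P_x,\ \|s\|\le\Omega_{\max}\}.
\]

\subsection{Reduction ratio and radius update}

For $i\in a^k$, write $d^i_k:=f^i(x_k+s_k)-f^i(x_k)$ and $q^i_k:=q^i_{x_k}(s_k)$, and put
\[
\rho_k:=\min_{i\in a^k}\frac{-\Delta(d^i_k)}{\Delta(-q^i_k)},\qquad
\hat\rho_k:=\min_{i\in a^k}\frac{-\Delta(d^i_k)}{-\Delta(q^i_k)}.
\]
The method of \cite{GGTZ} uses $\rho_k$. We also consider $\hat\rho_k$, which equals $1$ when the models are exact, as $\rho_k$ need not. The two ratios agree when $m=1$.

\begin{algorithm}[H]
\caption{The trust-region method of \cite{GGTZ}}\label{alg1}
Choose $x_0$, $\Omega_0>0$, $\varepsilon\ge0$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1\le\gamma_2<1$. For $k=0,1,\dots$:
\begin{enumerate}[1:]
\item Solve \eqref{sub}. Stop if $|t_k|<\varepsilon$ or $t_k=0$.
\item If $\rho_k\ge\eta_1$, \emph{accept} the step: $x_{k+1}:=x_k+s_k$. Otherwise, $x_{k+1}:=x_k$.
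\item Choose
\[
\Omega_{k+1}\in\begin{cases}
[\Omega_k,\infty)&\text{if }\rho_k\ge\eta_2\quad\text{(very successful)},\\
(\gamma_2\Omega_k,\Omega_k]&\text{if }\eta_1\le\rho_k<\eta_2\quad\text{(successful)},\\
{[\gamma_1\Omega_k,\gamma_2\Omega_k]}&\text{if }\rho_k<\eta_1\quad\text{(unsuccessful)}.
\end{cases}
\]
\end{enumerate}
\end{algorithm}

We allow the radius to stay unchanged after a very successful iteration, so that runs with a cap on the radius are covered too. The set of iterations whose step is accepted is denoted by $\mathcal A$.

\subsection{Well-definedness of Algorithm~\ref{alg1}}

The minimum in \eqref{sub} exists by compactness, and $s=0$ shows that $t_k\le0$. Since $\Delta(y)+\Delta(-y)\ge0$, at any iteration that does not stop we have
\begin{equation}\label{den}
\Delta(-q^i_k)\ge-\Delta(q^i_k)\ge|t_k|>0\qquad\text{for all }i\in a^k.
\end{equation}
Thus both ratios are defined.

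\section{Global convergence analysis}\label{sec4}

The following assumption is in force throughout this section.

\begin{assumption}\label{ass}
The set $\mathcal L_0:=\{x:F(x)\preceq^l F(x_0)\}$ is bounded.
\end{assumption}

The Hessians are then bounded within distance $1$ of $\mathcal L_0$. Hence, by Taylor's theorem, there is an $M>0$ such that
\begin{equation}\label{taylor}
\Theta_x(a,s)\le L_x(a,s)+M\|s\|^2,\qquad
\|f^i(x+s)-f^i(x)-q^i_x(s)\|\le M\|s\|^2
\end{equation}
for all $a$ and $i$, all $x$ in the closure of $\mathcal L_0$, and all $\|s\|\le1$.

\subsection{Convergence of Algorithm~\ref{alg1}}

We measure progress by the continuous function $\Phi(x):=\min_{i\in[p]}\Delta(f^i(x))$.

\begin{lemma}\label{lem:desc}
With either ratio, the iterates lie in $\mathcal L_0$, and $\Phi(x_{k+1})\le\Phi(x_k)-\eta_1|t_k|$ for all $k\in\mathcal A$. Consequently, $\sum_{k\in\mathcal A}|t_k|<\infty$.
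\end{lemma}

\begin{proof}
Let $k\in\mathcal A$ and $z\in F(x_k)$. By \eqref{cover}, there is an $i\in a^k$ with $f^i(x_k)\preceq z$. The acceptance test and \eqref{den} give $\Delta(f^i(x_{k+1})-z)\le\Delta(d^i_k)\le-\eta_1|t_k|$. Therefore
\begin{equation}\label{desc}
\max_{z\in F(x_k)}\ \min_{y\in F(x_k+s_k)}\Delta(y-z)\le-\eta_1|t_k|.
\end{equation}
This implies $F(x_{k+1})\preceq^l F(x_k)$, so the iterates stay in $\mathcal L_0$. Choosing $z$ with $\Delta(z)=\Phi(x_k)$ and using $\Delta(y)\le\Delta(z)+\Delta(y-z)$ gives the decrease of $\Phi$. These decreases telescope, and $\Phi$ is bounded on $\mathcal L_0$.
\end{proof}

\begin{cor}\label{cor:eps}
If $\varepsilon>0$, then $\mathcal A$ is finite, and so Statement~G holds vacuously.
\end{cor}

\begin{proof}
Every term of the convergent sum in Lemma~\ref{lem:desc} is at least $\varepsilon$.
\end{proof}

\begin{theorem}\label{thm1}
Let Algorithm~\ref{alg1} generate an infinite sequence $\{x_k\}$ whose limit points are regular. Suppose that
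\begin{center}
\textup{(A)} $\sum_{k\in\mathcal A}\Omega_k=\infty$, \qquad or \qquad \textup{(B)} $\hat\rho_k$ is used in place of $\rho_k$.
\end{center}
Then $\{x_k\}$ has a stationary limit point $\bar x$. This point is $K$-critical if one of the following holds:
\begin{enumerate}[(i)]
\item $\nabla f^i(\bar x)=\nabla f^j(\bar x)$ whenever $f^i(\bar x)=f^j(\bar x)\in\Min F(\bar x)$;
\item $\theta$ is continuous at $\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r_k:=\min\{1,\Omega_k\}$.

\emph{Step 1: $t_k/r_k\to0$ along a subsequence.} Under (A) this follows from Lemma~\ref{lem:desc}, because $\sum_{k\in\mathcal A}r_k=\infty$. If $\inf_k\Omega_k>0$, then $\mathcal A$ is infinite, since rejections shrink the radius geometrically; so (A) holds.

There remains case (B) with $\inf_k\Omega_k=0$. Consider the infinitely many $k$ with $\Omega_{k+1}<\min_{l\le k}\Omega_l$. Along them, $\Omega_k\le\Omega_{k+1}/\gamma_1\to0$ and $\hat\rho_k<\eta_2$. For large such $k$ and an index $i$ attaining $\hat\rho_k$, \eqref{den} and \eqref{taylor} give
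\[
(1-\eta_2)|t_k|\le-(1-\eta_2)\Delta(q^i_k)<\Delta(d^i_k)-\Delta(q^i_k)\le Mr_k^2.
\]
Hence $t_k/r_k\to0$ along these indices.

\emph{Step 2: passage to the limit.} Refine the subsequence so that $x_k\to\bar x$ and $P_{x_k}$ is a fixed family $Q$. Let $a\in Q$. The inclusion in \eqref{cover} passes to the limit, because $K$ is closed and there are finitely many indices. By regularity, $|a|=\omega(\bar x)$. Thus $a\in P_{\bar x}$.

For $\|s\|\le1$, the pair $(a,r_ks)$ is feasible in \eqref{sub}. So \eqref{taylor} gives $t_k/r_k\le L_{x_k}(a,s)+M\|s\|^2$, and in the limit
\begin{equation}\label{limit}
0\le L_{\bar x}(a,s)+M\|s\|^2.
\end{equation}
Replace $s$ by $\tau s$, divide by $\tau$ and let $\tau\downarrow0$. We obtain $L_{\bar x}(a,\cdot)\ge0$, so $\bar x$ is stationary.

\emph{Step 3: $K$-criticality.} Under (i), the function $L_{\bar x}(a,\cdot)$ is the same for all $a\in P_{\bar x}$, and we are done. Under (ii), we have along the subsequence
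\[
\theta(\bar x)=\lim\theta(x_k)\ge\lim\ \min_{a\in Q,\ \|s\|\le\Omega_{\max}}L_{x_k}(a,s)=0.
\]
By \eqref{taylor}, inequality \eqref{limit} then holds for all $a\in P_{\bar x}$ and all small $s$, and the same scaling applies.
\end{proof}

\begin{note}
Condition (A) holds if infinitely many successful iterations have $\Omega_k\ge\Omega_{\min}>0$. So the case (A), (ii) proves Statement~G under the two properties on which its original proof relies. Condition (i) is easier to check. It holds if $p=1$, if the $f^i$ differ by constant vectors, or if each minimal value at $\bar x$ is attained by only one index. Case (B) needs no assumption on the number of successful iterations.
\end{note}

\subsection{A modification whose limit points are all $K$-critical}

This subsection is not needed for Theorem~\ref{thm1}. Its purpose is to recover the full conclusion of Statement~G with no added hypothesis on the problem. We let every index take part in the subproblem, through the function
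\[
\Psi_x(s):=\max_{j\in[p]}\ \min_{i\in[p]}\Delta\big(f^i(x)+q^i_x(s)-f^j(x)\big).
\]
It is continuous in $(x,s)$. By \eqref{cover} and subadditivity,
\begin{equation}\label{psi}
\Psi_x(s)\le\Theta_x(a,s)\qquad\text{for every }a\in P_x.
\end{equation}

\begin{algorithm}[H]
\caption{The modified method}\label{alg2}
Choose $x_0$, $\Omega_0\ge\Omega_{\min}>0$, $0<\eta_1<1$ and $0<\gamma_1\le\gamma_2<1$. For $k=0,1,\dots$:
\begin{enumerate}[1:]
\item Find $s_k$ attaining $t_k:=\min_{\|s\|\le\Omega_k}\Psi_{x_k}(s)\le0$. Stop if $t_k=0$.
\item If \eqref{desc} holds, accept the step: set $x_{k+1}:=x_k+s_k$ and choose $\Omega_{k+1}\ge\Omega_{\min}$.
\item Otherwise, set $x_{k+1}:=x_k$ and choose $\Omega_{k+1}\in[\gamma_1\Omega_k,\gamma_2\Omega_k]$.
\end{enumerate}
\end{algorithm}

Lemma~\ref{lem:desc} was deduced from \eqref{desc} alone, so it also holds for Algorithm~\ref{alg2}.

\begin{theorem}\label{thm2}
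Either Algorithm~\ref{alg2} stops at a $K$-critical point, or it generates a bounded sequence all of whose limit points are $K$-critical.
\end{theorem}

\begin{proof}
Suppose first that the sequence is infinite. It is bounded by Lemma~\ref{lem:desc}. Let $\bar x$ be a limit point, so that $\Phi(x_k)\downarrow\Phi(\bar x)$. Fix $\|s\|\le1$ and $0<\tau\le\min\{\Omega_{\min},\gamma_1\}$.

Given $k$, consider the consecutive iterations carried out at the point $x_k$. Their radii start at or above $\Omega_{\min}$ and decrease geometrically. Let $l$ be the last of them with $\Omega_l\ge\tau$. Then $\Psi_{x_k}(\tau s)\ge t_l$. If $s_l$ is accepted, then $\eta_1|t_l|\le\Phi(x_k)-\Phi(\bar x)$. If it is rejected, then $\Omega_l<\tau/\gamma_1\le1$. In that case the left side of \eqref{desc} at iteration $l$ exceeds $\eta_1t_l$, and by \eqref{taylor} it is at most $t_l+M\Omega_l^2$. Hence $|t_l|\le C\tau^2$, where $C:=M/((1-\eta_1)\gamma_1^2)$. In both cases,
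\[
\Psi_{x_k}(\tau s)\ge-C\tau^2-\big(\Phi(x_k)-\Phi(\bar x)\big)/\eta_1.
\]
Let $x_k\to\bar x$ along a subsequence. By \eqref{psi} and \eqref{taylor}, for every $a\in P_{\bar x}$,
\[
-C\tau^2\le\Psi_{\bar x}(\tau s)\le\tau L_{\bar x}(a,s)+M\tau^2.
\]
Dividing by $\tau$ and letting $\tau\downarrow0$ gives $L_{\bar x}(a,s)\ge0$. If instead the algorithm stops at $\bar x$, the last display holds with $C=0$ for small $\tau$, with the same conclusion.
\end{proof}

\section{Counterexamples}\label{sec5}

Let $n=1$, $m=2$ and $K=\R^2_+$, with the Euclidean norm. For $e:=(1,\sqrt3)^\top$,
\[
\Delta(\lambda e)=\lambda\quad(\lambda\le0),\qquad\Delta(\lambda e)=2\lambda\quad(\lambda\ge0).
\]
Choose $C^2$ functions $g,h:\R\to\R$ with $g(x)=x^4$ and $h(x)=x$ on $[-1,1]$, and $g=h=1$ outside $[-2,2]$. We run Algorithm~\ref{alg1} from $x_0=\frac12$ with $\varepsilon=0$ and with the values used in the experiments of \cite{GGTZ}:
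\[
\eta_1=0.001,\quad\eta_2=0.75,\quad\gamma_1=0.4,\quad\gamma_2=0.9,\quad\Omega_{\max}=20.
\]
In both examples $\mathcal L_0\subseteq[-2,2]$, and the functions are bounded together with their first and second derivatives. Every point is regular, because $F(x)\subseteq\R e$ and $e\in\intr K$.

\begin{example}[A tie in the limit]\label{ex1}
Let $f^1:=ge$, $f^2:=he$ and $\Omega_0=1$. For $0<x<1$ we have $P_x=\{\{1\}\}$ and
\[
\Theta_x(\{1\},s)=\Delta\big((4x^3s+6x^2s^2)e\big),
\]
whose unique minimizer is $s=-x/3$. Thus, if $0<x_k<1$ and $\Omega_k\ge x_k/3$, then
\[
s_k=-\tfrac13x_k,\qquad q^1_k=-\tfrac23x_k^4e,\qquad d^1_k=-\tfrac{65}{81}x_k^4e,\qquad\rho_k=\tfrac{65}{108}\in[\eta_1,\eta_2).
\]
By induction, for every admissible choice of the radii, all iterations are successful, $x_k=\frac12(\frac23)^k$ and $\Omega_k\ge0.9^k\ge x_k/3$. The only limit point is $0$. It is not $K$-critical, since $\{2\}\in P_0$ and $L_0(\{2\},-1)=-1$. This disproves Statement~G for $\varepsilon=0$. Moreover, $\theta(x_k)\to0$ while $\theta(0)=-20$, so $\theta$ is discontinuous at a regular point.

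The admissible choice $\Omega_k\equiv1$ satisfies (A). Under (B), we have $\hat\rho_k=\frac{65}{54}$ and the iterates are the same. So the requirement ``(i) or (ii)'' cannot be removed from either case of Theorem~\ref{thm1}.
\end{example}

\begin{example}[Summable radii]\label{ex2}
Let $p=1$, $f^1:=he$ and $\Omega_0=\frac1{40}$. Here (i) and (ii) hold everywhere. As long as $0<x_k\le\frac12$ and $\Omega_k\le1$, we have $s_k=-\Omega_k$ and $d^1_k=q^1_k=-\Omega_ke$. Although the model is exact, $\rho_k=\frac12$. The iteration is therefore successful, and $\Omega_{k+1}:=0.95\,\Omega_k$ is admissible. With this choice, $x_k=20\,\Omega_k\to0$, and $0$ is not even stationary. So the requirement ``(A) or (B)'' cannot be removed from Theorem~\ref{thm1}.

If $e$ is replaced by $(1,1000)^\top$, then $\rho_k=(1+10^6)^{-1/2}<\eta_1$ for all $k$. Every step is rejected, and the method stays at the nonstationary point $x_0$. Hence \cite[Theorem 8]{GGTZ}, which treats finitely many successful iterations, also fails for $\varepsilon=0$.
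\end{example}

\section{Future directions}\label{sec6}

\begin{enumerate}[(i)]
\item The nonmonotone methods of \cite{GGPL} use the same denominator as $\rho_k$, and that paper restates the continuity of $\theta$. Their analysis should be re-examined in the light of Section~\ref{sec5}.
\item The subproblem of Algorithm~\ref{alg2} involves all $p$ functions and may be more expensive than \eqref{sub}. We have not studied its cost in practice.
\end{enumerate}

\end{document}
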